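# Cooperative Cuts with Non-Uniform Edge Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A cooperative cut charges each class of edges a concave function $g$ of the weight cut in that class. The resulting node potential is submodular if the class is a clique with uniform weights. We determine, for undirected classes, how much of this uniformity is needed. The potential is submodular for every choice of node sizes if and only if $r(g)P(w)^2\le 2$. Here $r(g)$ measures the concavity of $g$, and $P(w)$ is the best constant in a Ptolemy inequality for the weights. For the square root, the weights in a clique may differ by a factor of 3. For any larger factor, minimizing a sum of such potentials and unary costs is NP-hard.

Beyond this threshold, we give a polynomial-time algorithm for energies with nonnegative unary costs and any number of classes. For the square root, its approximation factor is $O(R^{1/6})$ if every class is a clique whose weights differ by a factor of at most $R$, and $O(\phi^{-1/4})$ if every class has conductance at least $\phi$. Assuming the Unique Games Conjecture, both bounds are optimal up to constant factors.

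## 1 Introduction

Standard segmentation energies can be minimized exactly because the additive cost of a cut is a submodular function of the nodes [2, 3]. Jegelka and Bilmes [1] replace this cost by a cooperative one. They group the edges into classes and pass the weight cut in each class through a concave discount, such as a square root. This helps to preserve long, homogeneous boundaries, but in general destroys node-submodularity.

They single out two exceptions: linear costs, and cliques with uniform weights. The latter are $P^n$ functions in the sense of Kohli, Kumar and Torr [5]. Uniformity is described as crucial in [1, Section 5.1.2], on the evidence of a four-node example with weights 0.1 and 9.9. This is a severe restriction, since the weights are meant to vary with the image. How uniform must a class really be, and what is lost when it is less uniform than that?

Later work gives little information on these questions. A characterization of the node-submodular cooperative cuts is posed as an open problem in [4, Section 1.5]. For the discount $t^p$, iterated modular bounds give a factor $O(|C^*|^{1-p})$, which grows with the optimal cut $C^*$ [6, 8]. Exact algorithms and approximation schemes take time exponential in the number of classes [7, 8]. For general submodular edge costs, there is an oracle lower bound of $\Omega(\sqrt{n/\log n})$ on $n$ nodes [4].

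The first question has an exact answer once nodes may have arbitrary sizes, as superpixels do. Submodularity is then decided by an inequality on four nodes at a time (Theorem 1). This solves the problem of [4], in its size-independent form, for one undirected class with any discount, and for edge-disjoint classes with a common power discount. For fixed sizes, the decision problem is coNP-hard (Theorem 2).

For the second question, we round a linear program. Under the Unique Games Conjecture (UGC), its approximation factor is optimal, up to $1+\varepsilon$, for each fixed class and discount (Theorems 3 and 5). Table 1 shows this factor for non-uniform cliques and for classes of given conductance. The bounds depend on neither the number of classes nor the number of nodes.

| every class | $g(t)=\sqrt t$ | $g(t)=t^p$, $0<p<1$ | worst discount |
|---|---|---|---|
| is a clique of spread $\le R$ | $R^{1/6}$ | $R^{p(1-p)/(1+p)}$ | $R^{1/3}$ |
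| has conductance $\ge\phi$ | $\phi^{-1/4}$ | $\phi^{-p(1-p)}$ | $\phi^{-1/2}$ |

Table 1: Approximation factors. Algorithm 1 achieves $4+\varepsilon$ times each entry. Under the UGC, each entry is optimal up to a constant factor.

We first derive the four-point condition, then describe the algorithm, and finally prove the matching lower bounds.

### 1.1 Preliminaries and notation

A function $h:2^T\to\mathbb R$ is *regular at* a pair $i\ne j$ if
$$h(X+i)+h(X+j)\ge h(X)+h(X+i+j)\qquad\text{for all }X\subseteq T\setminus\{i,j\}.$$
It is *submodular* if it is regular at every pair. If $h(\emptyset)=h(T)=0$, its *Lovász extension* is $\hat h(\mathbf x)=\int_{\mathbb R}h(\{\mathbf x>t\})\,dt$, where $\{\mathbf x>t\}=\{i:x_i>t\}$. If $h$ is also submodular, then $\hat h$ is convex and positively homogeneous [9], so
$$\hat h\Big(\sum_Y\mu_Y\mathbf 1_Y\Big)\le\sum_Y\mu_Yh(Y)\qquad\text{for all }\mu\ge0.\tag{1}$$

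A *discount* is a continuous, concave, nondecreasing function $g:\mathbb R_+\to\mathbb R_+$ with $g(0)=0$ and $g\not\equiv0$. Let $g'$ be its right derivative. Define $r(g)$ as the least $r\ge0$ for which $t^rg'(t)$ is nondecreasing on $(0,\infty)$, or $\infty$ if there is none. For smooth, strictly increasing $g$, this is the largest relative risk aversion, $\sup_t\,(-tg''(t)/g'(t))$ [11].

Thus $r(t^p)=1-p$ and $r(\log(1+t))=1$. Only linear discounts have $r=0$, and a kink gives $r=\infty$. The thresholded function of [1] is not concave just above its threshold $\theta$. Its variant $\min\{t,\theta+\sqrt{(t-\theta)_+}\}$ is a discount with a kink.

### 1.2 Energies with edge classes

A *class* is an undirected graph on a node set $T$ with weights $w_{ij}\ge0$, where missing edges have weight zero. Let $w(X,Z)$ be the total weight between disjoint sets $X$ and $Z$, and let $\Gamma(Y)=w(Y,T\setminus Y)$. The *potential* of the class is $h(Y)=g(\Gamma(Y))$. We minimize
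$$E(Y)=E_m(Y)+\sum_{S}\gamma_S\,h_S(Y\cap T_S),\qquad Y\subseteq V.\tag{2}$$
Here $\gamma_S>0$, and $E_m$ is an ordinary graph cut energy, made of nonnegative unary costs and possibly directed edges of nonnegative weight. The classes $S$ may overlap and may have different discounts.

Giving the nodes *sizes* $a_i\ge0$ means replacing $w_{ij}$ by $a_ia_jw_{ij}$. This is what happens when node $i$ stands for $a_i$ identical pixels that share a label.

A class is a *clique of spread at most $R$* if there are $a_i>0$ with $a_ia_j\le w_{ij}\le Ra_ia_j$ for all $i\ne j$. This includes all cliques whose weights differ by a factor of at most $R$.

Let $\operatorname{vol}(Y)$ be the sum of the weighted degrees in $Y$, and put $v(Y)=\min\{\operatorname{vol}(Y),\operatorname{vol}(T\setminus Y)\}$. A class has *conductance at least* $\phi\in(0,1]$ if $\Gamma(Y)\ge\phi\, v(Y)$ for all $Y$.

## 2 Node-submodularity via a four-point condition

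For distinct nodes $i,j,u,v$, put $D=\sqrt{w_{iu}w_{jv}}-\sqrt{w_{iv}w_{ju}}$. Exchanging the pair $(i,j)$ with $(u,v)$ leaves $D$ unchanged.

**Definition 1** (Ptolemy constant)**.** *$P(w)$ is the least $P\ge0$ such that*
$$|D|\le P\sqrt{w_{ij}w_{uv}}\tag{3}$$
*for all distinct $i,j,u,v$, or $\infty$ if there is no such $P$.*

The condition $P(w)\le1$ is Ptolemy's inequality for the distances $\sqrt{w_{ij}}$. Node sizes multiply both sides of (3) by the same factor, so they cannot increase $P(w)$.

**Theorem 1.** *The potential of a class with weights $w$ and discount $g$ is submodular for every choice of node sizes if and only if*
$$r(g)\,P(w)^2\le2,$$
*with the convention $0\cdot\infty=0$.*

Both directions use the same coordinates. Fix $i\ne j$, split the other nodes into $X$ and $Z$, and set
$$\omega=w_{ij},\qquad L=w(X,Z)+w(i,Z)+w(j,X),$$
$$A=w(i,X)-w(i,Z),\qquad B=w(j,Z)-w(j,X).$$
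The sets $X$, $X+i$, $X+j$ and $X+i+j$ have cut weights $L+A$, $L+\omega$, $L+A+B+\omega$ and $L+B$. Regularity therefore asks that
$$\Delta:=g(L+\omega)+g(L+A+B+\omega)-g(L+A)-g(L+B)\ \ge\ 0.\tag{4}$$
Exchanging $i$ and $j$ preserves $\Delta$ and turns $(A,B)$ into $(-B,-A)$.

Let $\Delta_0$ be the same expression with $\omega$ replaced by zero. By concavity, $\Delta_0\ge0$ if $AB\le0$, and $\Delta_0\le0$ if $AB\ge0$. Since $g$ is monotone and subadditive,
$$\Delta_0\le\Delta\le\Delta_0+2g(\omega).\tag{5}$$

### 2.1 Sufficiency

The "if" part of Theorem 1 is trivial for linear $g$. Otherwise $P(w)$ is finite, and we apply the following lemma to every pair.

**Lemma 1.** *Fix $i\ne j$. Suppose that (3) holds for all $u,v$ with a finite $P$ such that $r(g)P^2\le2$. Then the potential is regular at $i,j$.*

*Proof.* By (5), we may assume $AB>0$, and then $A,B>0$. We may also assume that $g$ is not linear.

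We first bound $AB$:
$$\begin{aligned}AB&\le\Big(\sqrt{w(i,X)w(j,Z)}-\sqrt{w(i,Z)w(j,X)}\Big)^2\\&\le\sum_{u\in X,\,v\in Z}\big(\sqrt{w_{iu}w_{jv}}-\sqrt{w_{iv}w_{ju}}\big)^2\ \le\ P^2\omega\,w(X,Z)\ \le\ P^2\omega L.\end{aligned}\tag{6}$$
The first step is the AM–GM inequality for $w(i,X)w(j,X)$ and $w(i,Z)w(j,Z)$. The second is the reverse triangle inequality in $\ell_2(X\times Z)$. In particular, $P$ and $L$ are positive, so $0<r(g)<\infty$. With $\lambda=r(g)/L$, we obtain $\lambda AB\le2\omega$.

This bound and (4) are symmetric in $A$ and $B$, so let $A\le B$. If $A\le\omega$, then (4) follows from monotonicity. Now let $\omega<A$.

The function $e^{\lambda t}g'(L+t)$ is nondecreasing for $t\ge0$. Indeed, it is the product of the nonnegative, nondecreasing functions $(L+t)^{r(g)}g'(L+t)$ and $e^{\lambda t}(L+t)^{-r(g)}$. Let $c$ be its value at $t=A$. Integration gives
$$g(L+A)-g(L+\omega)\le\frac c\lambda\big(e^{-\lambda\omega}-e^{-\lambda A}\big),$$
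$$g(L+A+B+\omega)-g(L+B)\ge\frac c\lambda\big(e^{-\lambda B}-e^{-\lambda(A+B+\omega)}\big).$$
It remains to show $e^{-\lambda\omega}(1+e^{-\lambda(A+B)})\le e^{-\lambda A}+e^{-\lambda B}$, or equivalently
$$\log\cosh\frac{\lambda(B+A)}2-\log\cosh\frac{\lambda(B-A)}2\le\lambda\omega.$$
Since $\tanh t\le t$ for $t\ge0$, the left side is at most $\lambda^2AB/2\le\lambda\omega$. □

### 2.2 Necessity

*Proof of the "only if" part of Theorem 1.* Let $g$ be nonlinear, and let the potential be submodular for all sizes. Take four nodes with $D\ne0$. We must show that $w_{ij}w_{uv}>0$ and $r(g)\le2w_{ij}w_{uv}/D^2$.

For $\varepsilon,\sigma,\rho>0$, choose the sizes
$$a_i=a_j=\varepsilon,\qquad a_u=\sigma\sqrt\rho,\qquad a_v=\sigma/\sqrt\rho,\tag{7}$$
and zero elsewhere. With $X=\{u\}$, we get $\omega=\varepsilon^2w_{ij}$, $L=\sigma^2w_{uv}+O(\varepsilon)$ and $AB=\varepsilon^2\sigma^2q(\rho)$, where
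$$q(\rho)=w_{iu}w_{jv}+w_{iv}w_{ju}-\rho\,w_{iu}w_{ju}-\rho^{-1}w_{iv}w_{jv},\qquad\sup_{\rho>0}q(\rho)=D^2.$$

Suppose that $w_{ij}=0$. Choose $\rho$ with $q(\rho)>0$, and exchange $i$ and $j$ if necessary so that $A,B>0$. Then $\Delta=\Delta_0\ge0$ forces the concave function $g$ to be affine on $[L,L+A+B]$. Rescaling all sizes dilates this interval by an arbitrary factor. Hence $g$ is linear, a contradiction. So $w_{ij}>0$, and by symmetry $w_{uv}>0$.

Next let $g$ be smooth on $(0,\infty)$. Expanding at $t=\sigma^2w_{uv}$ gives
$$\Delta=\frac{\varepsilon^2}{w_{uv}}\Big(q(\rho)\,t\,g''(t)+2w_{ij}w_{uv}\,g'(t)\Big)+o(\varepsilon^2).\tag{8}$$
Since $\sigma$ and $\rho$ are arbitrary, $D^2tg''(t)+2w_{ij}w_{uv}g'(t)\ge0$ for all $t>0$. That is, $t^rg'(t)$ is nondecreasing for $r=2w_{ij}w_{uv}/D^2$.

For general $g$, put $g_\delta(t)=\int g(ct)\psi_\delta(c)\,dc$, where $\psi_\delta$ is a smooth probability density supported in $(1,1+\delta)$. The factor $c$ can be absorbed into the sizes. So the smooth discount $g_\delta$ also gives submodular potentials for all sizes, and $t^rg_\delta'(t)$ is nondecreasing. As $\delta\to0$, we have $g_\delta'(t)\to g'(t)$ for every $t>0$, because $g'$ is right-continuous. □

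For cliques, we obtain a sharp tolerance.

**Corollary 1.** *A clique of spread at most $R$ has a submodular potential if $r(g)(R-1)^2\le2$. Conversely, let $g(t)=t^p$ with $0<p<1$, and fix a rational $R>1+\sqrt{2/(1-p)}$. Then minimizing (2) is NP-hard for edge-disjoint cliques with weights in $\{1,R\}$.*

*Proof.* After division by $\sqrt{a_ia_ja_ua_v}$, all three square roots in (3) lie in $[1,R]$. Hence $P(w)\le R-1$, and Theorem 1 applies.

For the converse, let $|X|=|Z|=N$. Put weight $R$ on the edges from $i$ to $X$ and from $j$ to $Z$, and weight 1 on all others. Then $A=B=(R-1)N$, $L=N^2+2N$ and $\omega=1$. So
$$\Delta=pN^{2p-2}\big(2-(1-p)(R-1)^2+o(1)\big),$$
which is negative for some fixed $N$.

Now we argue as in [3]. Pin the labels of $X$ and $Z$ by large unary costs. Up to unary terms and a constant, the potential becomes $|\Delta|\,x_ix_j$, where $x_i,x_j\in\{0,1\}$ are the remaining labels. One such clique for each edge of a graph, with private sets $X$ and $Z$, encodes Max-Cut. □

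The threshold for the square root is thus $R=3$. Up to this threshold, (2) can be minimized exactly by submodular function minimization, with polynomially many evaluations and arithmetic operations [10].

### 2.3 Several classes

A sum can be submodular even if its terms are not. For disjoint classes with a power discount, this cannot happen for all node sizes at once.

**Corollary 2.** *Let $0<p<1$, and let the classes be edge-disjoint. Then $\sum_S\gamma_S\Gamma_S(Y\cap T_S)^p$ is submodular for every choice of sizes on $V$ if and only if every class has $P(w_S)^2\le2/(1-p)$.*

*Proof.* Sufficiency follows from Theorem 1. Suppose that a class $S$ violates (3) with $P^2=2/(1-p)$ at $i,j,u,v$. We may assume $D>0$, so $S$ contains $iu$ and $jv$. Use the sizes (7) and $X=\{u\}$.

Every other class has $A,B\le0$. By (5), it contributes at most $O(\varepsilon^{2p})$ to the total of the quantities (4). It contributes at most zero unless it contains $ij$.

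If $S$ contains both $ij$ and $uv$, then (8) is negative for $q(\rho)$ near $D^2$ and small $\varepsilon$. The total is then negative too.

Otherwise, we may exchange the two pairs and assume $uv\notin S$. Then $L$, $A$ and $B$ are proportional to $\varepsilon$. For $q(\rho)>0$, strict concavity gives $\Delta_0=-c\,\varepsilon^p$ with $c>0$. The total is at most $-\gamma_Sc\,\varepsilon^p+O(\varepsilon^{2p})$, which is negative for small $\varepsilon$. □

### 2.4 Fixed node sizes

The Ptolemy constant can be computed by inspecting $O(|T|^4)$ quadruples. Without the quantifier over sizes, no efficient criterion exists unless P = NP.

**Theorem 2.** *Given rational weights in binary, it is coNP-hard to decide whether $\sqrt\Gamma$ is submodular.*

*Proof.* We reduce from Partition, with positive integers $c_1,\dots,c_m$ of sum $2C$. Set
$$N=100C,\quad M=N^2+2CN+6N+2C,\quad Q=M-\frac1M,\quad \omega=\frac{N^2}Q-\frac1M\in[0.9,1].$$
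Take four nodes with $w_{iu}=w_{jv}=4$, $w_{iv}=w_{ju}=2$, $w_{uv}=1$ and $w_{ij}=\omega$. Add $m$ mutually nonadjacent item nodes, each joined to these four with weight 1. Finally, apply the sizes $a_i=a_j=1$, $a_u=a_v=N$, and $c_1,\dots,c_m$ on the items.

Before the sizes are applied, the three square roots in (3) are as follows.

- With no item among the four nodes, they are $4,2,\sqrt\omega$.
- With one item, they all lie in $[0.9,2]$.
- With two items, they are $1,1,0$.
- With more items, they are all zero.

So (3) holds with $P=2$ unless the two pairs on its right side are $\{i,j\}$ and $\{u,v\}$. By Lemma 1, $\sqrt\Gamma$ is regular at all pairs other than these two.

The edge $uv$ outweighs all other edges at $u$ together. Hence $\Gamma(X+u)\ge\Gamma(X)$ and $\Gamma(X+v)\ge\Gamma(X+u+v)$, which gives regularity at $u,v$.

Consider the pair $i,j$. If $u$ and $v$ are on the same side, then $B=-A$ and (4) holds. Otherwise, by symmetry, let $u\in X$ and $v\in Z$. Let the items in $X$ sum to $C+\tau$. Then (4) reads
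$$\sqrt{M+\omega-2N}+\sqrt{M+\omega+2N}\ \ge\ \sqrt{M+2\tau}+\sqrt{M-2\tau}.$$
Since $M+\omega=Q+N^2/Q$, the left side is $2\sqrt Q$. The square of the right side is $2M+2\sqrt{M^2-4\tau^2}$. This exceeds $4Q$ for $\tau=0$, and is at most $4Q$ for $|\tau|\ge1$. So submodularity fails exactly when a partition exists. □

## 3 Optimization Algorithm

When the four-point condition fails, we measure how far inequality (1) is from being true.

**Definition 2** (Rounding factor)**.** *For a potential $h$, let $\kappa(h)$ be the least $\kappa$ such that $\hat h(\sum_Y\mu_Y\mathbf 1_Y)\le\kappa\sum_Y\mu_Yh(Y)$ for all $\mu\ge0$.*

As in [7, 8], we replace each discount by a lower envelope of lines $\alpha_\ell+\beta_\ell t$. Let $w_{\min}$ be the least positive weight of the class. Take the line through the origin and $(w_{\min},g(w_{\min}))$. Add the tangents at the points $(1+\varepsilon)^\ell w_{\min}$, $\ell\ge0$, up to the total weight of the class. By concavity, all coefficients are nonnegative, and
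$$h(Y)\le\min_\ell\big(\alpha_\ell+\beta_\ell\Gamma(Y)\big)\le(1+\varepsilon)h(Y)\qquad\text{for all }Y.\tag{9}$$

Enumerating one line per class takes exponential time. Instead, we let each class mix its lines, by the disjunctive construction of Balas [12]. For $\mathbf x\in[0,1]^T$, define
$$F(\mathbf x)=\min\ \sum_\ell\Big(\alpha_\ell\pi_\ell+\beta_\ell\sum_{i<j}w_{ij}\,|y^\ell_i-y^\ell_j|\Big),$$
subject to $\sum_\ell\pi_\ell=1$, $\sum_\ell\mathbf y^\ell=\mathbf x$ and $0\le y_i^\ell\le\pi_\ell$.

Extend $E_m$ to $[0,1]^V$ in the usual way: unary costs are interpolated linearly, and a directed edge $(i,j)$ pays its weight times $(x_i-x_j)_+$.

> **Algorithm 1: Envelope relaxation with threshold rounding**
>
> **Input:** an energy (2); accuracy $\varepsilon>0$
> **Output:** a set $Y\subseteq V$
>
> 1. For each class $S$, compute the lines in (9).
> 2. Solve the linear program $\min\{E_m(\mathbf x)+\sum_S\gamma_SF_S(\mathbf x_{T_S}):\mathbf x\in[0,1]^V\}$.
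> 3. Return the set $\{\mathbf x>t\}$, $0\le t<1$, of least energy.

The running time is polynomial in the input size and $1/\varepsilon$, provided that the discounts and their slopes can be evaluated efficiently.

### 3.1 Approximation guarantee

**Theorem 3.** *Algorithm 1 has approximation factor $(1+\varepsilon)\max_S\kappa(h_S)$.*

*Proof.* For an integral $\mathbf x$, each class can put all its mass on its best line. By (9), the value of the program is at most $(1+\varepsilon)\min E$.

Now take an optimal solution and fix a class. We have $\mathbf x_T=\sum_\ell\int_0^{\pi_\ell}\mathbf 1_{\{\mathbf y^\ell>t\}}\,dt$. Definition 2 and (9) give
$$\hat h(\mathbf x_T)\le\kappa(h)\sum_\ell\int_0^{\pi_\ell}\big(\alpha_\ell+\beta_\ell\Gamma(\{\mathbf y^\ell>t\})\big)\,dt=\kappa(h)F(\mathbf x_T).$$
For a uniformly random $t\in[0,1)$, the expected energy of $\{\mathbf x>t\}$ is $E_m(\mathbf x)+\sum_S\gamma_S\hat h_S(\mathbf x_{T_S})$. Since $\kappa\ge1$, the claim follows. □

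To bound $\kappa$, we begin with the truncations $\min\{t,s\}$. The next lemma charges their level sets to two other truncations, one at a higher scale and one at a lower scale.

**Lemma 2.** *Let $s>0$, $k\ge1$ and $\mathbf x=\sum_Y\mu_Y\mathbf 1_Y$ with $\mu\ge0$. Then*
$$\int_{\mathbb R}\min\{\Gamma(\{\mathbf x>t\}),s\}\,dt\le\sum_Y\mu_Y\Big(3\min\{\Gamma(Y),ks\}+\min\{b\,\Gamma(Y),s\}\Big),\tag{10}$$
*where (i) $b=R/k^2$ for a clique of spread at most $R$, and (ii) $b=1/(k\phi)$ for a class of conductance at least $\phi$.*

*Proof.* (i) Let $a_ia_j\le w_{ij}\le Ra_ia_j$, and write $a(Y)=\sum_{i\in Y}a_i$. Call $Y$ *light* if $\Gamma(Y)\le ks$. Put
$$\mathbf y=\sum_{Y\text{ light}}\mu_Y\mathbf 1_Y,\qquad\eta=\sum_{Y\text{ not light}}\mu_Y,\qquad m(t)=a(\{\mathbf y>t\}).$$
Then $\{\mathbf y>t\}\subseteq\{\mathbf x>t\}\subseteq\{\mathbf y>t-\eta\}$.

An edge cut by the middle set is either cut by one of the outer sets, or has both ends in their difference. Edges of the second kind weigh at most $R\,(m(t-\eta)-m(t))^2/4$ in total. Set $\zeta=2\sqrt{s/R}$ and apply (1) to $\Gamma$. Since $\min\{z^2,1\}\le\min\{z,1\}$ for $z\ge0$, the left side of (10) is at most
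$$2\sum_{Y\text{ light}}\mu_Y\Gamma(Y)+s\int_{\mathbb R}\min\Big\{\frac{m(t-\eta)-m(t)}\zeta,\,1\Big\}\,dt.\tag{11}$$

Let $c=\min\{k\zeta,a(T)/2\}$, and let $\bar m$ be $m$ clipped to $[c,a(T)-c]$. The function $m-\bar m$ decreases monotonically from $c$ to $-c$. Its decrements over windows of length $\eta$ therefore integrate to $2c\eta\le2k\zeta\eta$.

Let $J$ be the interval $\{t:c<m(t)<a(T)-c\}$. The function $\bar m$ is constant on either side of $J$, and it has at most one jump if $J$ is empty. So its decrements vanish outside a set of length $|J|+\eta$. Hence the integral in (11) is at most $(2k+1)\eta+|J|$.

To bound $|J|$, let $U(Y)=a(Y)\,a(T\setminus Y)\le\Gamma(Y)$. For $t\in J$, we have $c=k\zeta$, so $U(\{\mathbf y>t\})\ge k^2\zeta^2\ge s/b$. The function $\min\{bU(Y),s\}$ is concave in $a(Y)$ and thus submodular. By (1),
$$s|J|\le\sum_{Y\text{ light}}\mu_Y\min\{b\,\Gamma(Y),s\}.$$
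Substituting into (11) and using $2k+1\le3k$ gives (10).

(ii) Among the level sets of $\mathbf x$ with volume at most $ks$, take the largest. Do the same among the complements of the level sets. The edges that touch either of these two sets form a set $H$ of weight at most $2ks$.

Every level set with $v\le ks$ cuts only edges of $H$. Apply (1) to the cut function of $H$. It shows that these level sets contribute at most $\sum_Y\mu_Y\min\{\Gamma(Y),2ks\}$.

On all other level sets, the function $\min\{v(Y)/k,s\}$ equals $s$. This function is concave in $\operatorname{vol}(Y)$, hence submodular, and it is at most $\min\{b\,\Gamma(Y),s\}$. A second use of (1) completes the proof. □

**Theorem 4.** *For a clique of spread at most $R$, we have $\kappa\le4R^{p(1-p)/(1+p)}$ for the discount $t^p$, and $\kappa\le4R^{1/3}$ for every discount. For a class of conductance at least $\phi$, the corresponding bounds are $4\phi^{-p(1-p)}$ and $4\phi^{-1/2}$.*

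*Proof.* Every discount has the form $g(t)=ct+\int\min\{t,s\}\,d\nu(s)$, with $c=g'(\infty)\ge0$ and the nonnegative measure $\nu=-dg'$. Integrate (10) against $\nu$, and use (1) for the linear part. This yields
$$\kappa\le\sup_{t>0}\frac{3k\,g(t/k)+g(bt)}{g(t)}.$$

For $g(t)=t^p$, the bound is $3k^{1-p}+b^p$. Choose $k=R^{p/(1+p)}$ in case (i) and $k=\phi^{-p}$ in case (ii).

For general $g$, choose $k=R^{1/3}$ or $k=\phi^{-1/2}$. Then $b=k$, and the bound is at most $4k$, because $g(t/k)\le g(t)$ and $g(kt)\le kg(t)$. □

## 4 Lower bounds

We show that $\kappa$ is the approximation threshold, and then that Theorem 4 has the right order. We keep the UGC [14] as a hypothesis, although a recent preprint presents a proof of it [15].

### 4.1 The rounding factor is optimal

We use the following theorem of Ene, Vondrák and Wu [13, Section 4]. Consider a Boolean Min-CSP with finitely many bounded, nonnegative cost functions, among them the not-equal predicate. Constraints are weighted, and variables may be pinned. In its *Basic LP*, each variable has a marginal in $[0,1]$. Each constraint pays its least expected cost over distributions with these marginals. The theorem says that, under the UGC, it is NP-hard to approximate the problem within any factor below the integrality gap of any one instance.

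**Theorem 5.** *Fix a class and a discount, with potential $h$. Under the UGC, it is NP-hard to approximate (2) within any constant factor below $\kappa(h)$, even if all classes are node-disjoint copies of the given one.*

*Proof.* Consider the Min-CSP whose cost functions are $h$, the directed edge and the undirected edge. The last is the not-equal predicate.

Each instance is an energy of the required form. Pins become large unary costs. Each occurrence of a variable in a copy of $h$ becomes a fresh node, tied to that variable by a heavy edge. It thus suffices to find integrality gaps that approach $\kappa(h)$.

By continuity and scaling, it is enough to consider integral $\mu$ in Definition 2. Let $\mathbf x=\sum_Y\mu_Y\mathbf 1_Y$ and $K=\sum_Y\mu_Y$. For $n>K$, build the following instance on the variables $-K,\dots,n+K$.

- Pin the variables $j\le0$ to 0, and the variables $j\ge n$ to 1.
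- Add heavy directed edges $(j,j+1)$, so that an optimal labeling is nondecreasing.
- For each integer $d\in[-K,n]$, place a copy of $h$ on the variables $(d+x_i)_{i\in T}$.

A nondecreasing labeling selects the variables above some $\tau\in\{0,\dots,n-1\}$. Its cost is $\sum_dh(\{\mathbf x>\tau-d\})=\hat h(\mathbf x)$.

In the Basic LP, give variable $j$ the marginal $j/n$, clipped to $[0,1]$. The edges cost nothing. For $0\le d\le n-K$, let copy $d$ put mass $d/n$ on $T$, mass $\mu_Y/n$ on each $Y$, and the rest on $\emptyset$. These copies cost at most $\sum_Y\mu_Yh(Y)$ in total.

In each of the other $2K$ copies, the marginals differ by at most $K/n$. A random level set then costs at most $K\max h/n$. As $n\to\infty$, the resulting lower bound on the gap tends to $\hat h(\mathbf x)/\sum_Y\mu_Yh(Y)$. □

### 4.2 Classes that attain the bounds

**Theorem 6.** *Each bound of Theorem 4 is attained up to an absolute constant factor: by cliques with weights in $\{1,R\}$ for the spread, and by square grids for the conductance as $\phi\to0$. The bounds for general discounts are attained by truncations.*

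*Proof.* Partition $T$ into blocks $W_1,\dots,W_k$, and let $Y_j=W_{j+1}\cup\dots\cup W_k$ for $1\le j<k$. Suppose that $\Gamma(Y_j)\le d$ for these $j$. Suppose also that a set $Y_0$ cuts weight at least $s$ inside every block.

Let $\mathbf x=\sum_{j=0}^{k-1}\mathbf 1_{Y_j}$. For $j-1\le t<j$, the set $\{\mathbf x>t\}$ agrees with $Y_0$ on $W_j$. Hence
$$\kappa\ge\frac{k\,g(s)}{g(\Gamma(Y_0))+k\,g(d)}.\tag{12}$$

*Cliques.* Let the blocks be $k\le R+1$ pairs, with weight $R$ inside each pair and weight 1 elsewhere. Let $Y_0$ contain one node of each pair. Then we can take $s=R$ and $d=k^2$, and $\Gamma(Y_0)\le2kR$.

For $t^p$ and $k=\lceil R^{p/(1+p)}\rceil$, inequality (12) gives
$$\kappa\ge\frac1{2^pk^{p-1}+(k^2/R)^p}\ge\frac16R^{p(1-p)/(1+p)}.$$
For $\min\{t,R\}$ and $k=\lceil R^{1/3}\rceil$, it gives $\kappa\ge kR/(R+k^3)\ge R^{1/3}/9$.

*Grids.* Take the $N\times N$ grid, $N\ge2$, with unit weights and 4 or 8 neighbors. A set with $|Y|\le N^2/2$ cuts at least $\min\{N,2\sqrt{|Y|}\}$ edges [16]. So the conductance is at least $1/(4N)$.

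Let the blocks be $k\le N$ vertical strips of nearly equal width, and let $Y_0$ consist of the odd rows. Then we can take $s=N^2/(4k)$ and $d=3N$, and $\Gamma(Y_0)\le3N^2$.

For $t^p$ and $k=\lceil N^p\rceil$, we get
$$\kappa\ge\frac1{12^p\big(k^{p-1}+(k/N)^p\big)}=\Omega\big(N^{p(1-p)}\big).$$
For $\min\{t,s\}$ and $k=\lceil\sqrt N\rceil$, we get $\kappa\ge k/(1+12k^2/N)=\Omega(\sqrt N)$. □

Theorems 3 to 6 together prove Table 1.

## 5 Discussion

### 5.1 Some exactly solvable potentials

Bounded spread is only one way to satisfy Theorem 1. Squared Euclidean distances have $P\le1$ by Ptolemy's inequality, and their spread is unbounded. Complete multipartite graphs with uniform weights are a special case: place the parts at the corners of a regular simplex.

This gives an exactly solvable model of homogeneous boundaries on fully connected patches. Quantize the colors, and form one class for each unordered pair of color bins. Give all edges of a class one arbitrary weight. Each class is then a uniform clique or a complete bipartite graph. With the discounts $t^p$ or $\log(1+t)$, the energy is submodular for any number of classes.

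In contrast, a discount with a kink requires $P=0$, a condition met by the product weights $a_ia_j$. For thresholded discounts and arbitrary node sizes, the emphasis on uniformity in [1] is therefore largely justified.

### 5.2 Submodular surrogates

A common approach is to replace $h$ by a submodular $\tilde h$ with $h\le\tilde h\le c\,h$. For the square root on a clique of spread $R$, product weights achieve $c=\sqrt R$. For large $R$, no surrogate certifies the factor of Algorithm 1.

To see this, take the clique of Section 4.2 with $k=\lceil\sqrt R\rceil$. Apply submodularity to the sets $Y_0\cup W_1\cup\dots\cup W_{j-1}$ and $W_j$, and sum over $j$. This gives
$$\tilde h(Y_0)+\sum_j\tilde h(W_j)\ge\sum_j\tilde h(Y_0\cap W_j).$$
Since $\Gamma(W_j)\le4k$, we obtain $c\,(\sqrt{2kR}+2k^{3/2})\ge k\sqrt R$. Hence $c\ge R^{1/4}/5$, whereas $\kappa\le4R^{1/6}$.

### 5.3 Related ideas

The uniform case of Theorem 1 is due to [5]; see also [4, Proposition 3]. Product weights give concave functions of a modular function, whose submodularity is classical [9] and is used for hypergraph cuts in [17]. The comparison with an exponential in Lemma 1 follows Pratt's comparison of utility functions [11]. Inequalities of Ptolemy type also arise for Lorentzian polynomials [18].

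Threshold rounding and the passage from integrality gaps to hardness [13] are established tools. The main new step in Sections 3 and 4 is the evaluation of $\kappa$ for discounted cuts.

## 6 Conclusion

For undirected classes and arbitrary node sizes, a Ptolemy inequality decides whether a discounted cut is node-submodular. The square root tolerates a spread of exactly 3 on cliques. For larger spread $R$, the best approximation factor grows as $R^{1/6}$, assuming the UGC.

The characterization does not cover directed classes or general submodular edge costs. Classes found by clustering may be disconnected, and then Theorem 3 applies but Table 1 does not. Finally, our hard instances combine their classes along a general graph, so better factors may be possible when the whole energy lives on one pixel grid.
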